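# Marginal Variances under Structured Gaussian Particle Flow: Sharp Bounds for Few Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Gaussian target, structured mean-field variational inference returns the conditional covariance of each block, which can be arbitrarily smaller than the marginal covariance. We ask what the structured variant of Gaussian Particle Flow returns when it uses $N$ particles and $K\ge2$ blocks, each of size at least $N-1$. The bias changes sign. For every Gaussian target the continuous-time flow converges almost surely. In the limit, on the span of each block's particles, the reported variance lies between the true marginal variance and $K$ times that variance, apart from at most $2K-3$ directions. Both constants are optimal, and neither depends on the dimension or on the strength of the correlations. We also prove lower bounds for non-Gaussian targets whose negative log-density has Hessian bounded above. For generic Gaussian targets with two blocks of size $d$, we find the limit in closed form for every $N\ge d+1$.

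## 1. Introduction

*Variational Inference* **(VI)** is often made affordable by a *Mean-Field* **(MF)** assumption: the variables are split into blocks, which are treated as independent. The known price is overconfidence (Turner and Sahani, 2011; Margossian and Saul, 2023). For a target $\mathcal N(\mu,\Sigma)$ with precision $\Lambda$, the optimal factor for block $b$ has covariance $(\Lambda_{bb})^{-1}$. This never exceeds the marginal covariance $\Sigma_{bb}$, and under strong correlation it can be far smaller in every direction.

*Gaussian Particle Flow* **(GPF)** (Galy-Fajou et al., 2020) represents a Gaussian by $N$ particles that move under a common affine vector field. Its authors prove that $D+1$ particles recover a $D$-dimensional Gaussian exactly. Their largest experiment uses a variant that these theorems do not cover. It treats the layers of a neural network as MF blocks and shares 50 particles among them, far fewer than the size of a layer.

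We ask what this variant computes. One would expect a noisy, low-rank version of the MF solution. Instead, for Gaussian targets with $K\ge 2$ blocks of size at least $N-1$, the limiting block covariance $C_b$ satisfies
$$y^\top\Sigma_{bb}\,y\;\le\; y^\top C_b\,y\;\le\; K\,y^\top\Sigma_{bb}\,y$$
on a subspace of codimension at most $2K-3$ in its range. In those directions, a few particles give a constant-factor estimate of the true marginal variance, which exact MF does not. Neither $K$ nor $2K-3$ can be improved. The result holds at every stable fixed point, so it does not require the flow to find a global optimum. Earlier work is discussed in Appendix A.

## 2. Structured Gaussian Particle Flow

### 2.1. Particle-based structured mean field

Let $p\propto e^{-\varphi}$ be a density on $\mathbb R^D$. Split the coordinates into $K\ge2$ blocks of sizes $d_1,\dots,d_K$; a subscript $b$ selects a block. Given particles $x_1,\dots,x_N$ with $N\ge 2$, let $m$ be their mean, $g_i=\nabla\varphi(x_i)$, and $\bar g$ the mean of the $g_i$.

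Galy-Fajou et al. (2020) do not display the structured update. Making the linear map in their derivation block diagonal gives
$$\frac{dx_{i,b}}{dt}=-\bar g_b-A_b(x_{i,b}-m_b),\qquad A_b=\frac1N\sum_{j=1}^N g_{j,b}(x_{j,b}-m_b)^\top-I. \tag{1}$$
The output is $\prod_b\mathcal N(m_b,C_b)$, where $C_b$ is the empirical covariance of block $b$, normalized by $1/N$. Throughout, the initial particles are independent draws from a nondegenerate Gaussian.

### 2.2. Parametrization and free energy

Put $r=N-1$. Fix $U\in\mathbb R^{N\times r}$ with orthonormal columns orthogonal to the all-ones vector, and write
$$x_i=m+\sqrt N\,ZU^\top e_i,\qquad Z\in\mathbb R^{D\times r}.$$
Then $C_b=Z_bZ_b^\top$ and $\dot Z_b=-A_bZ_b$. Hence the row space $\mathcal U_b\subseteq\mathbb R^r$ of $Z_b$ is conserved. Almost surely its dimension is $\min(r,d_b)$, and we consider only such configurations.

Write $Z_b=\Gamma_bU_b^\top$, where the columns of $U_b$ are an orthonormal basis of $\mathcal U_b$. When $r\le d_b$ we take $U_b=I$. With $G_b=\Gamma_b^\top\Gamma_b\succ0$, the empirical free energy is
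$$\mathcal F(m,\Gamma)=\frac1N\sum_{i=1}^N\varphi(x_i)-\frac12\sum_{b=1}^K\log\det G_b. \tag{2}$$

The first term sees the joint cloud, while the second sees only the separate blocks. Correlation between blocks therefore costs no entropy. When $r\le\min_b d_b$, the flow can replace each $Z_b$ by $Z_bO_b$ for its own rotation $O_b$. This aligns the blocks with the correlations of the target, and the aligned particles can spread further than independent ones.

### 2.3. Particle dynamics

Differentiating (2) gives $(\partial\mathcal F/\partial\Gamma_b)\,G_b=A_b\Gamma_b$. So (1) is the natural gradient flow
$$\dot m=-\frac{\partial\mathcal F}{\partial m},\qquad \dot\Gamma_b=-\frac{\partial\mathcal F}{\partial\Gamma_b}\,G_b. \tag{3}$$
We call a fixed point *stable* if the Hessian of $\mathcal F$ there is positive semidefinite. Every other fixed point is linearly unstable, both for (3) and for its Euler discretization with any positive learning rates.

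**Proposition 1** *If $\varphi$ is real analytic and $\varphi(x)/\log\|x\|\to\infty$ as $\|x\|\to\infty$, then almost surely the flow (1) converges to a stable fixed point.*

**Proof:** See Appendix B.

The assumptions cover Gaussian targets and, for example, logistic regression with a Gaussian prior.

### 2.4. Stable fixed points

Given $\Sigma\succ0$, let $\nu_b$ be the number of negative eigenvalues of the quadratic form $y^\top(C_b-\Sigma_{bb})y$ restricted to the range of $C_b$. It counts the directions in which the particles spread, but by too little.

**Gaussian targets** Our main result bounds $\nu_b$ by a function of $K$ alone.

**Theorem 1** *Let $p=\mathcal N(\mu,\Sigma)$ and $N-1\le\min_b d_b$. At every stable fixed point, and hence almost surely at the limit of (1), we have $m=\mu$ and, for every block $b$,*
$$C_b\preceq K\,\Sigma_{bb}\qquad\text{and}\qquad \nu_b\le 2K-3 .$$

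**Proof:** See Appendices C and D.

For instance, suppose that all blocks have size $d$ and $N=d+1$. Then at least $d-2K+3$ eigenvalues of $\Sigma_{bb}^{-1}C_b$ lie in $[1,K]$. For exact MF, all of these eigenvalues lie in $(0,1]$.

**Theorem 2** *Let $K\ge2$, $d\ge2K-2$, $N=d+1$ and $\gamma>0$. There is a Gaussian target with $K$ blocks of size $d$ for which, with positive probability, the limit of (1) satisfies both*
$$\nu_1=2K-3\qquad\text{and}\qquad\lambda_{\max}(\Sigma_{11}^{-1}C_1)>K-\gamma .$$

**Proof:** See Appendix E.

**Smooth targets and the choice of subspace** When $N-1<d_b$, we also want to know whether the range of $C_b$ contains the important directions. The next result answers this, and needs only an upper bound on the curvature. We write $\lambda_j$ for the $j$-th largest eigenvalue, with $\lambda_j=0$ beyond the size of the matrix.

**Theorem 3** *Let $\varphi$ be $C^2$ with $\nabla^2\varphi\preceq\Lambda$ for some $\Lambda\succ0$, and put $\Sigma=\Lambda^{-1}$. At every stable fixed point and for every block $b$:*

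1. *For any $N$, we have $\nu_b\le 2K-1+\sum_{c\ne b}(N-1-d_c)_+$.*
2. *If $N-1\le\min_c d_c$, then $\lambda_j(C_b)\ge\lambda_{j+2K-1}(\Sigma_{bb})$ for $1\le j\le N-K$.*
3. *If $K+1\le N-1\le\min_c d_c$, then every unit vector $y$ with $C_by=0$ satisfies $y^\top\Sigma_{bb}y\le\lambda_{N-K-1}(C_b)$.*

**Proof:** See Appendix D for part 1 and Appendix F for parts 2 and 3.

Suppose in addition that $\nabla^2\varphi\succeq\Lambda/\kappa$. The inequality of Brascamp and Lieb (1976) gives $\mathrm{Cov}_p\preceq\mathbb E_p[(\nabla^2\varphi)^{-1}]\preceq\kappa\Sigma$. All three statements then hold with $\Sigma_{bb}$ replaced by $\mathrm{Cov}_p(x_b)/\kappa$. The number $\kappa$ measures how much the Hessian varies in space, and it equals one for every Gaussian, however correlated.

## 3. Examples

**Two blocks, any number of particles** With two equal blocks we can follow the whole passage from Theorem 1 to ordinary MF. Recall that a linear change of variables within each block brings a Gaussian to *canonical coordinates*. In these, $\Sigma_{11}=\Sigma_{22}=I$ and $\Sigma_{12}=\mathrm{diag}(\rho_k)$, where the $\rho_k$ are the canonical correlations.

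**Theorem 4** *Let $p$ be Gaussian with two blocks of size $d$ and canonical correlations $1>\rho_1>\dots>\rho_d>0$. Let $N\ge d+1$. Denote by $\hat C^0_{12}$ the cross-covariance of the initial particles and by $c_1\ge\dots\ge c_d$ their sample canonical correlations. Almost surely the limit of (1), expressed in canonical coordinates, has*
$$C_1=C_2=\mathrm{diag}\left(\frac{1-\rho_k^2}{1-\rho_kt_k}\right),$$
*where $t_k=c_k$ for $k<d$ and $t_d=c_d\,\mathrm{sign}(\det\hat C^0_{12}\det\Sigma_{12})$.*

**Proof:** See Appendix G.

In these coordinates the true variance is $1$ and the MF variance is $1-\rho_k^2$. The flow sorts the accidental correlations of its initial noise and pairs them with the true ones. It overestimates a variance exactly when $t_k>\rho_k$.

For $N=d+1$ every $c_k$ equals one, so the variances are $1+\rho_k$, except that the last may be $1-\rho_d$. If the blocks are initialized independently, reflecting one of them shows that this exception has probability $1/2$. Under the same initialization, $c_k\to0$ as $N\to\infty$, and we recover MF. When the $\rho_k$ are close to one, adding particles thus turns a factor of at most two, in all directions but one, into a very large factor in all directions.

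**Three blocks, fifty particles** The network experiment of Galy-Fajou et al. (2020) uses $N=50$ on the dense layers of LeNet, of which there are three. For a Gaussian target of that shape, Theorems 1 and 3 give
$$\lambda_{j+5}(\Sigma_{bb})\le\lambda_j(C_b)\le3\,\lambda_j(\Sigma_{bb}),\qquad j\le47 .$$
At most 3 of the 49 directions retained in each layer have too little variance. A network posterior is not Gaussian, so this illustrates the size of the constants and does not prove anything about that experiment.

## 4. Conclusion

On Gaussian targets with blocks of size at least $N-1$, structured GPF estimates marginal variances from above and within a factor $K$, in all but $2K-3$ of the directions that it retains in each block. Both numbers are optimal. The effect comes from reusing one small cloud of particles across the blocks, and in the two-block case it disappears as $N$ grows.

We have proved convergence only in continuous time and without a rate. For non-Gaussian targets we have only lower bounds. The limit for $K\ge3$ and $N$ much larger than the blocks remains to be described.

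## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547.

Balasubramanian, K., Banerjee, S., and Korba, A. (2026). Uniform-in-time propagation-of-chaos for Stein variational gradient descent. *arXiv:2607.00149*.

Ball, K. (2001). The complex plank problem. *Bulletin of the London Mathematical Society*, 33:433–442.

Boumal, N., Voroninski, V., and Bandeira, A. (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. In *Advances in Neural Information Processing Systems*.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22(4):366–389.

Brockett, R. W. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*, 146:79–91.

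Galy-Fajou, T., Perrone, V., and Opper, M. (2020). Gaussian density parametrization flow: Particle and stochastic approaches. In *3rd Symposium on Advances in Approximate Bayesian Inference*.

Galy-Fajou, T., Perrone, V., and Opper, M. (2021). Flexible and efficient inference with particles for the variational Gaussian approximation. *Entropy*, 23(8):990.

Giordano, R., Ingram, M., and Broderick, T. (2024). Black box variational inference with a deterministic objective: Faster, more accurate, and even more black box. *Journal of Machine Learning Research*, 25.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337.

Liu, T., Ghosal, P., Balasubramanian, K., and Pillai, N. (2023). Towards understanding the dynamics of Gaussian–Stein variational gradient descent. In *Advances in Neural Information Processing Systems*.

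Margossian, C. C., Pillaud-Vivien, L., and Saul, L. K. (2025). Variational inference for uncertainty quantification: An analysis of trade-offs. *Journal of Machine Learning Research*, 26.

Margossian, C. C. and Saul, L. K. (2023). The shrinkage-delinkage trade-off: An analysis of factorized Gaussian approximations for variational inference. *arXiv:2302.09163*.

McRae, A. D. and Boumal, N. (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 34(2).

Odgers, J., Riegler, B., Swaroop, S., and Fortuin, V. (2026). Gaussian mean field variational inference can overestimate predictive variance. *arXiv:2606.25745*.

Ortega-Moreno, O. (2021). The complex plank problem, revisited. *arXiv:2111.03961*.

Otsuki, T. (1953). On the existence of solutions of a system of quadratic equations and its geometrical application. *Proceedings of the Japan Academy*, 29:99–100.

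Turner, R. E. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press.

## Appendix A. Related Work

**Particle-based Gaussian VI** Galy-Fajou et al. (2020, 2021) show that unstructured GPF is exact on Gaussian targets when $N\ge D+1$, and gives a low-rank approximation otherwise. Liu et al. (2023) study it as Stein variational gradient descent with a bilinear kernel. They, and Balasubramanian et al. (2026), prove uniform-in-time particle approximations for bilinear kernels on Gaussian targets. These results concern a single block. Giordano et al. (2024) analyze diagonal Gaussian VI with fixed draws, and measure its error from the exact MF optimum. Scalar blocks admit no continuous rotations, so the alignment described in Section 2.2 does not arise there.

**Variances of factorized approximations** Shrinkage of the exact reverse-KL optimum is classical (Turner and Sahani, 2011; Margossian and Saul, 2023). For Gaussian targets, Margossian et al. (2025) order several divergences by the variances they produce. In their ordering, the true marginal variances are reached only at the forward KL. Odgers et al. (2026) show that the MF optimum can overestimate predictive variances, which mix coordinates. We know of no earlier two-sided bound on the block marginals, independent of the correlations, for a factorized method derived from the reverse KL.

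**Related approaches** For Gaussian targets and blocks of size $N-1$, minimizing (2) amounts to maximizing a product of absolute determinants over an ellipsoid. The closest result we know is the complex plank theorem of Ball (2001), in the form given by Ortega-Moreno (2021). It says that, for complex unit vectors $v_1,\dots,v_K$, a global maximizer $u$ of $\prod_b|\langle v_b,u\rangle|$ on the unit sphere has every factor at least $K^{-1/2}$. This is the inequality $C_b\ge\Sigma_{bb}$ for complex scalar blocks. Its proof uses the maximum modulus principle and global optimality. Neither is available for real matrix blocks at a local optimum, and Theorem 2 shows that exceptions do occur there.

Testing a Hessian on low-rank perturbations is standard in the study of Burer–Monteiro factorizations and synchronization (Boumal et al., 2016; McRae and Boumal, 2024). The minimization in Lemma 2 is the device of Otsuki (1953) for symmetric forms, which we adapt to nonsymmetric ones. The sorting argument in Appendix G is in the spirit of Brockett (1991).

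## Appendix B. Convergence of the flow

Fix the row spaces, and let $\mathcal M$ be the open set of $(m,\Gamma)$ with every $G_b\succ0$. Put $\varrho=\max_i\|x_i\|$. The eigenvalues of $G_b$ are at most $\mathrm{tr}\,C_b\le\varrho^2$, so for $\varrho\ge1$
$$\mathcal F\ge\frac1N\min_{\|x\|=\varrho}\varphi(x)+\frac{N-1}N\inf\varphi-D\log\varrho .$$
The right side tends to infinity with $\varrho$. Thus $\varrho$ is bounded on each sublevel set of $\mathcal F$, and (2) then bounds each $\det G_b$ away from zero. The sublevel sets are therefore compact in $\mathcal M$, and the flow exists for all $t\ge0$.

Equation (3) is the gradient flow of $\mathcal F$ for the metric $\|dm\|^2+\sum_b\mathrm{tr}(d\Gamma_b\,G_b^{-1}d\Gamma_b^\top)$. By Łojasiewicz's theorem, a gradient trajectory of an analytic function that stays in a compact set converges to a critical point (see Absil et al., 2005).

At a critical point the linearization is $-\mathcal G\,\nabla^2\mathcal F$, where $\mathcal G\succ0$ is the inverse metric. If the point is not stable, this matrix has a positive eigenvalue, by Sylvester's law of inertia. Positive learning rates only rescale the blocks of $\mathcal G$, so the Euler map is then linearly unstable as well.

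We now use Theorem 2 of Lee et al. (2019). It concerns a $C^1$ self-map of a manifold with everywhere invertible derivative. It states that the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set. Applied to the time-one map of (3), it shows that almost every point of $\mathcal M$ converges to a stable fixed point.

Locally, the row spaces together with $(m,\Gamma)$ are smooth coordinates on particle configurations. The initial law has a density, so Fubini's theorem completes the proof. ∎

## Appendix C. The second-order condition

In Appendices C, D and F we assume $\nabla^2\varphi\preceq\Lambda=\Sigma^{-1}$ and, by symmetry, treat block $1$. Matrix norms $\|\cdot\|$ are Frobenius norms. Let $\Pi_b$ be the orthogonal projector onto $\ker C_b$, and define
$$W_b=\Gamma_bG_b^{-1}U_b^\top,\qquad T_b=W_b^\top\Sigma_{b1}\Sigma_{11}^{-1},\qquad \mathcal U=\bigcap_b\mathcal U_b .$$
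Here $\Sigma_{11}^{-1}$ means $(\Sigma_{11})^{-1}$. Note that $T_1=W_1^\top$.

**Lemma 1** *At a stable fixed point, every $Y\in\mathbb R^{d_1\times r}$ with rows in $\mathcal U$ satisfies*
$$0\le\mathrm{tr}(Y^\top\Sigma_{11}^{-1}Y)+\sum_{b=1}^K\mathrm{tr}\big[(T_bY)^2\big]-\|\Pi_1YW_1^\top\|^2. \tag{4}$$

**Proof:** Let $V\in\mathbb R^{D\times r}$ have rows in $\mathcal U$. Moving $\Gamma_b$ to $\Gamma_b+tV_bU_b$ moves $Z$ to $Z+tV$. The second derivative of the first term of (2) is then at most
$$\sum_ie_i^\top UV^\top\Lambda VU^\top e_i=\mathrm{tr}(V^\top\Lambda V).$$
For the second term, write $V_bU_b=\Gamma_bB+M$, with $B=G_b^{-1}\Gamma_b^\top V_bU_b$ and $M=\Pi_bV_bU_b$. The perturbed Gram matrix is $(I+tB)^\top G_b(I+tB)+t^2M^\top M$. Half of its log-determinant is
$$\tfrac12\log\det G_b+\log\det(I+tB)+\tfrac{t^2}2\mathrm{tr}(MG_b^{-1}M^\top)+O(t^3).$$
We have $\mathrm{tr}(B^2)=\mathrm{tr}[(W_b^\top V_b)^2]$ and $\mathrm{tr}(MG_b^{-1}M^\top)=\|\Pi_bV_bW_b^\top\|^2$. Therefore
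$$\frac{d^2\mathcal F}{dt^2}\Big|_{t=0}\le\mathrm{tr}(V^\top\Lambda V)+\sum_b\mathrm{tr}\big[(W_b^\top V_b)^2\big]-\sum_b\|\Pi_bV_bW_b^\top\|^2, \tag{5}$$
with equality when $p=\mathcal N(\mu,\Sigma)$.

Now choose $V_b=\Sigma_{b1}\Sigma_{11}^{-1}Y$, so that the other blocks follow block $1$ by linear regression. Then $V_1=Y$, $W_b^\top V_b=T_bY$ and $V^\top\Lambda V=Y^\top\Sigma_{11}^{-1}Y$. Dropping the terms $b\ge2$ of the last sum gives (4). ∎

For orthonormal $u,v$, put $\Omega_{uv}=uv^\top-vu^\top$. For any square matrix $R$,
$$\mathrm{tr}\big[(R\,\Omega_{uv})^2\big]=(v^\top Ru)^2+(u^\top Rv)^2-2(u^\top Ru)(v^\top Rv). \tag{6}$$
In particular, this depends only on the compression of $R$ to the plane of $u$ and $v$.

**Lemma 2** *Let $R_1,\dots,R_n$, with $n\ge1$, be linear operators on a Euclidean space $E$. Suppose that $\sum_b\mathrm{tr}[(R_b\Omega_{uv})^2]>0$ for all orthonormal $u,v\in E$. Then $\dim E\le2n+1$. If moreover $\sum_bR_b$ is symmetric and negative definite, then $\dim E\le2n-1$.*

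**Proof:** We may assume $E\neq0$. Define $s(u)=(u^\top R_bu)_{b\le n}\in\mathbb R^n$, and let $u$ minimize $\|s(u)\|$ on the unit sphere. Suppose that a unit vector $v$ is orthogonal to $u$ and to all $R_bu$ and $R_b^\top u$. Then
$$s(u\cos\theta+v\sin\theta)=s(u)+\sin^2\theta\,\big(s(v)-s(u)\big).$$
Minimality forces $\langle s(u),s(v)\rangle\ge\|s(u)\|^2\ge0$. By (6), the sum in the hypothesis equals $-2\langle s(u),s(v)\rangle\le0$, a contradiction. Hence the $2n+1$ vectors $u,R_bu,R_b^\top u$ span $E$.

Under the extra assumption $\sum_bs_b(u)<0$, so $s(u)\ne0$. The Lagrange condition
$$\sum_bs_b(u)(R_b+R_b^\top)u=2\|s(u)\|^2u$$
shows that $u$ can be removed from the spanning set. The relation $\sum_bR_bu=\sum_bR_b^\top u$ removes one more vector. ∎

## Appendix D. Counting the exceptional directions

**Proof of Theorem 3, part 1** Put $S_b=W_b^\top\Sigma_{b1}W_1$. The map $u\mapsto y=W_1u$ is a bijection from $\mathcal U_1$ onto the range of $C_1$. Since $Z_1^\top W_1=U_1U_1^\top$, it satisfies
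$$y^\top(C_1-\Sigma_{11})y=\|u\|^2-u^\top S_1u .$$
Take a $\nu_1$-dimensional subspace of $\mathcal U_1$ on which this form is negative definite, and let $E$ be its intersection with $\mathcal U$. Each $\mathcal U_c$ has codimension $(r-d_c)_+$ in $\mathbb R^r$, so
$$\dim E\ge\nu_1-\sum_{c\ne1}(r-d_c)_+ .$$

Let $u,v\in E$ be orthonormal. The compression of the symmetric matrix $S_1$ to their plane has eigenvalues $\sigma_1,\sigma_2>1$. Apply (4) to $Y=\Sigma_{11}W_1\Omega_{uv}$, for which $T_bY=S_b\Omega_{uv}$. The first term equals $\sigma_1+\sigma_2$. By (6), the term $b=1$ of the sum equals $-2\sigma_1\sigma_2$. Hence
$$\sum_{b=2}^K\mathrm{tr}\big[(S_b\Omega_{uv})^2\big]\ge2\sigma_1\sigma_2-\sigma_1-\sigma_2>0. \tag{7}$$
Lemma 2, applied to the compressions of $S_2,\dots,S_K$ to $E$, gives $\dim E\le2K-1$. ∎

**Proof of Theorem 1** Here $U_b=I$ and $\Gamma_b=Z_b$. Up to a constant,
$$\mathcal F=\tfrac12(m-\mu)^\top\Lambda(m-\mu)+\tfrac12\mathrm{tr}(Z^\top\Lambda Z)-\tfrac12\sum_b\log\det(Z_b^\top Z_b).$$
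The fixed points are given by $m=\mu$ and $\Lambda Z=W$, where $W$ stacks the $W_b$. It follows that
$$Z^\top\Lambda Z=\sum_bZ_b^\top W_b=KI_r .$$
So $K^{-1/2}\Lambda^{1/2}Z$ has orthonormal columns, which gives $ZZ^\top\preceq K\Sigma$. Taking diagonal blocks yields $C_b\preceq K\Sigma_{bb}$.

The equation $\Sigma W=Z$ also gives $\sum_bS_b=(\Sigma W)_1^\top W_1=Z_1^\top W_1=I$. In the argument above we now have $\dim E=\nu_1$. Moreover, $\sum_{b\ge2}S_b=I-S_1$ is symmetric and negative definite on $E$. By (7) and the second part of Lemma 2, $\nu_1\le2(K-1)-1$. ∎

## Appendix E. Optimality of the constants

We construct a target for which $Z_b=I_d$, for all $b$, is an attracting configuration.

**The target** Let $k=2K-3$, let $\mathbf 1\in\mathbb R^K$ be the all-ones vector, and put $P=I-\mathbf 1\mathbf 1^\top/K$. Set $\xi=Pe_1/\|Pe_1\|$, so that $\xi_1^2=1-1/K$. Let $h_1,\dots,h_{K-2}$ be a real orthonormal basis of $\{\mathbf 1,\xi\}^\perp$. These vectors have first coordinate zero. With $\omega=e^{2\pi \mathrm i/k}$ and $\eta=1/(4K^2)$, define
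$$f_\alpha=\sqrt{1+\eta/4}\;\xi+\sqrt\eta\sum_{l=1}^{K-2}\omega^{l\alpha}h_l\in\mathbb C^K,\qquad\alpha\in\mathbb Z_k .$$
Since $K-2=(k-1)/2$, the sum $\sum_{l=1}^{K-2}\omega^{l(\beta-\alpha)}$ has real part $-1/2$ when $\alpha\ne\beta$. Hence
$$|f_\alpha^*f_\beta|^2\le(1-\eta/4)^2+\eta^2K^2<1\qquad(\alpha\ne\beta). \tag{8}$$
Add $d-k\ge1$ further indices $\alpha$ with $f_\alpha=0$. Inequality (8) still holds.

For $\alpha\in\mathbb Z_k$, let $w_\alpha=k^{-1/2}(\omega^{j\alpha})_{j=1}^k$, padded with zeros to lie in $\mathbb C^d$. For the further indices, let the $w_\alpha$ be the remaining standard basis vectors. For small $\epsilon>0$ put
$$H_\alpha=\tfrac1K\mathbf 1\mathbf 1^\top+f_\alpha f_\alpha^*+\epsilon P,\qquad\Sigma=\sum_\alpha H_\alpha\otimes w_\alpha w_\alpha^* .$$
The matrix $\Sigma$ is Hermitian and positive definite. It is real, because conjugation exchanges the terms $\alpha$ and $-\alpha$ in $\mathbb Z_k$ and fixes the others. We take $p=\mathcal N(0,\Sigma)$.

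**The fixed point** Since $H_\alpha\mathbf 1=\mathbf 1$, the matrix $Z=\mathbf 1\otimes I_d$ satisfies $\Lambda Z=Z=W$. With $m=0$ it is a fixed point, and $C_1=I$. The eigenvalues of $\Sigma_{11}$ are the numbers $(H_\alpha)_{11}$. Of these, $k$ are equal to
$$\tfrac1K+\big(1-\tfrac1K\big)\big(1+\tfrac\eta4+\epsilon\big)>1,$$
and the rest are equal to $\frac1K+(1-\frac1K)\epsilon$. For small $\epsilon$ we obtain $\nu_1=2K-3$ and $\lambda_{\max}(\Sigma_{11}^{-1}C_1)>K-\gamma$.

**Its stability** The Hessian in $m$ is $\Lambda\succ0$, and it is decoupled from $Z$. Expand a real perturbation of $Z$ as
$$V=\sum_{\alpha,\beta}(u_{\alpha\beta}\otimes w_\alpha)\,w_\beta^\top,\qquad u_{\alpha\beta}\in\mathbb C^K .$$
Equation (5) holds with equality, with $W_b=I$ and $\Pi_b=0$. The Hessian is therefore
$$\mathrm{tr}(V^\top\Lambda V)+\sum_b\mathrm{tr}(V_b^2)=\sum_{\alpha,\beta}\big(u_{\alpha\beta}^*H_\alpha^{-1}u_{\alpha\beta}+u_{\alpha\beta}^*u_{\beta\alpha}\big).$$
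This form splits along $\mathbb C^K=\mathbb C\mathbf 1\oplus\mathbf 1^\perp$.

On the first summand all $V_b$ equal a common matrix $B$, and the form is $\frac K2\|B+B^\top\|^2$.

On the second summand the terms with $\alpha=\beta$ are positive definite. For a pair $\alpha\ne\beta$, put $a=H_\alpha^{-1/2}u_{\alpha\beta}$ and $a'=H_\beta^{-1/2}u_{\beta\alpha}$. The pair contributes
$$\|a\|^2+\|a'\|^2+2\,\mathrm{Re}\,\big(a^*H_\alpha^{1/2}H_\beta^{1/2}a'\big).$$
As $\epsilon\to0$, the operator norm of $H_\alpha^{1/2}H_\beta^{1/2}$ on $\mathbf 1^\perp$ tends to $|f_\alpha^*f_\beta|$. By (8), the contribution is positive definite for small $\epsilon$.

Thus the Hessian is positive semidefinite, and its kernel is exactly the tangent space of the orbit
$$\mathcal O=\{(0,\mathbf 1\otimes O):O\in O(d)\}.$$
The same holds at every point of $\mathcal O$, because $\mathcal F$ is invariant under $Z\mapsto ZO$.

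By the Morse–Bott lemma, $\mathcal O$ has a compact neighbourhood in which it is both the set of critical points and the set of minimizers. A trajectory that starts in this neighbourhood, with $\mathcal F$ below its minimum on the boundary, stays there. By Appendix B it converges to a point of $\mathcal O$, where $C_1=I$. Such starting points contain a nonempty open set, and the initial density is positive everywhere. ∎

## Appendix F. The retained subspace

Here $\mathcal U=\mathbb R^r$ and $W_1^\top W_1=G_1^{-1}$. The eigenvalues of $G_1$ are $\lambda_1(C_1),\dots,\lambda_r(C_1)$. Every $x\in\mathbb R^{d_1}$ has the orthogonal decomposition $x=Z_1T_1x+\Pi_1x$.

**Proof of Theorem 3, part 2** Let $\lambda=\lambda_j(C_1)>0$, and suppose that $\lambda_{j+2K-1}(\Sigma_{11})>\lambda$. Let $\mathcal A$ be the span of the eigenvectors of $G_1$ with indices $j,\dots,r$. It has codimension $j-1$ and dimension $N-j\ge K$.

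Let $\mathcal X$ consist of the vectors $x$ in the span of the leading $j+2K-1$ eigenvectors of $\Sigma_{11}$ for which $T_1x\in\mathcal A$. Then $\dim\mathcal X\ge2K$, and every nonzero $x\in\mathcal X$ satisfies
$$x^\top\Sigma_{11}^{-1}x<\|x\|^2/\lambda\le\|T_1x\|^2+\|\Pi_1x\|^2/\lambda .$$

Let $Y\ne0$ have columns in $\mathcal X$ and rows in $\mathcal A$. The condition on the rows gives $\|\Pi_1YW_1^\top\|^2\ge\|\Pi_1Y\|^2/\lambda$. Summing the last display over the columns and using (4), we find
$$0<\|T_1Y\|^2+\mathrm{tr}\big[(T_1Y)^2\big]+\sum_{b\ge2}\mathrm{tr}\big[(T_bY)^2\big]. \tag{9}$$

Suppose that $T_1x=0$ for some nonzero $x\in\mathcal X$. Choose a unit vector $e\in\mathcal A$ orthogonal to the $K-1$ vectors $T_2x,\dots,T_Kx$. For $Y=xe^\top$ we have $T_1Y=0$ and $\mathrm{tr}[(T_bY)^2]=(e^\top T_bx)^2=0$, which contradicts (9).

Hence $T_1$ maps $\mathcal X$ bijectively onto a subspace $E\subseteq\mathcal A$. Call the inverse $J$. For orthonormal $u,v\in E$, take $Y=J\Omega_{uv}$. Then $T_1Y=\Omega_{uv}$ is antisymmetric, so the first two terms of (9) cancel. The compressions of $T_2J,\dots,T_KJ$ to $E$ therefore satisfy the hypothesis of Lemma 2. This gives $\dim\mathcal X=\dim E\le2K-1$, a contradiction. ∎

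**Proof of Theorem 3, part 3** Let $\tau=\lambda_{r-K}(C_1)$ and $x=\Sigma_{11}y$. The last $K+1$ eigenvectors of $G_1$ span a space that contains a unit vector $e$ orthogonal to $T_1x,\dots,T_Kx$. This vector has $e^\top G_1^{-1}e\ge1/\tau$. Applying (4) to $Y=xe^\top$, and using $\Pi_1y=y$, gives
$$y^\top\Sigma_{11}y\ge\|\Pi_1x\|^2/\tau\ge(y^\top x)^2/\tau=(y^\top\Sigma_{11}y)^2/\tau .$$
Thus $y^\top\Sigma_{11}y\le\tau$. ∎

## Appendix G. Fixed points for two blocks

By Proposition 1 it suffices to classify the stable fixed points. An invertible linear change within each block alters $\mathcal F$ only by a constant, so we may classify them in canonical coordinates. As in Appendix D, $m=\mu$.

Let $R=\mathrm{diag}(\rho_k)$ and $T=U_1^\top U_2$. The singular values of $T$ are the $c_k$. They are almost surely positive, because $\det\hat C_{12}^0$ is a nonzero polynomial in the initial particles. Set
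$$X=(I-R^2)^{-1/2}\Gamma_1,\qquad Y=(I-R^2)^{-1/2}\Gamma_2,\qquad H=XTY^\top .$$
Up to a constant,
$$\mathcal F=\tfrac12\|X\|^2+\tfrac12\|Y\|^2-\mathrm{tr}(RH)-\log|\det X|-\log|\det Y| .$$

**First-order conditions** Stationarity under left multiplication of $X$ and of $Y$ gives
$$XX^\top=I+HR,\qquad YY^\top=I+RH .$$
Both $HR$ and $RH$ are therefore symmetric, which implies $(\rho_j^2-\rho_k^2)H_{jk}=0$. So $H=\mathrm{diag}(h_k)$, and $XX^\top=YY^\top=\Delta=\mathrm{diag}(\delta_k)$ with $\delta_k=1+\rho_kh_k>0$.

Write $X=\Delta^{1/2}O_1$ and $Y=\Delta^{1/2}O_2$ with $O_1,O_2$ orthogonal. Then $O_1TO_2^\top=\mathrm{diag}(t_k)$, where $t_k=h_k/\delta_k$. Thus the $|t_k|$ are a permutation of the $c_k$, and $\delta_k=1/(1-\rho_kt_k)$. Since $C_1=C_2=(I-R^2)\Delta$, it remains to find the order and signs of the $t_k$.

**Second-order conditions** Fix $j<k$, and let $Q_\theta$ be the rotation by $\theta$ in the $(j,k)$ plane. For diagonal matrices with entries $a_l$ and $a'_l$, the trace $\mathrm{tr}(\mathrm{diag}(a)\,Q_\theta\,\mathrm{diag}(a')\,Q_{\psi}^\top)$ equals, up to a constant,
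$$\tfrac12(a_j+a_k)(a_j'+a_k')\cos(\theta-\psi)+\tfrac12(a_j-a_k)(a_j'-a_k')\cos(\theta+\psi).$$
Each of the two perturbations below changes $\mathcal F$ only through the term $-\mathrm{tr}(RH)$, and turns $\mathrm{tr}(RH)$ into a trace of this form. Stability requires both cosine coefficients to be nonnegative.

1. Replace $(X,Y)$ by $(Q_\theta X,Q_\psi Y)$, so that $a_l=\rho_l$ and $a_l'=h_l$. Since $\rho_j>\rho_k>0$, we get $h_j\ge|h_k|>0$. In particular $\delta_j>\delta_k$.
2. Replace $(O_1,O_2)$ by $(Q_\theta O_1,Q_\psi O_2)$, so that $a_l=\rho_l\delta_l$ and $a_l'=t_l$. Since $a_j>a_k>0$, we get $t_j\ge|t_k|$.

It follows that $t_k=c_k$ for $k<d$, that $|t_d|=c_d$, and that $t_d$ has the sign of $\det H$.

**The last sign** The cross-covariance of the particles is $\hat C_{12}=\Gamma_1T\Gamma_2^\top$. Its determinant vanishes neither along the flow nor in the limit, so its sign is conserved. The sign of $\det\hat C_{12}\det\Sigma_{12}$ is unchanged by linear changes within the blocks, and in canonical coordinates it is the sign of $\det H$. This gives the stated value of $t_d$. ∎
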